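# The Minimum Pilot Length for Sparse Activity Detection in a Wide Cell

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how short the pilot can be when a base-station (BS) with $M$ antennas must identify its $K$ strongest active devices, in a cell that extends far beyond the detection range. The $N$ devices are uniformly located, each is active with probability $\lambda$, and the path-loss exponent is $\eta>2$. Over all location-independent signature sequences and all detectors, the minimum pilot length is asymptotically

$$\frac{KB}{(\eta/2-1)\,M\,\big[1-(K/K_1)^{\eta/2}\big]}.$$

Here $K_1$ is the number of devices that would be detectable without interference. The cost of one identity is $B\sim\log(N/K)$ if the large-scale fading is unknown at the BS, and $B=\log(1/\lambda)$ if it is known. Gaussian signatures with a polynomial-time detector attain this limit. Moreover, whichever devices it chooses to detect, no system identifies more than $(\eta/2-1)M/B$ devices per pilot symbol. The converse combines the scale invariance of path-loss with a new form of the monotonicity of entropy that tolerates weakly dependent summands.

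## I. Introduction

A BS that serves a very large population of machine-type devices must first find out which of them are transmitting. Chen, Sohrabi and Yu [1] treat this task as compressed sensing. They give each device a Gaussian signature, derive the distribution of the channel gains of devices scattered over a disc, and build that distribution into approximate message passing (AMP). Their simulations lead to two observations. The required pilot length drops sharply when the detector is matched to the channel statistics. Knowing the individual large-scale fading coefficients brings little further gain.

These findings concern one signature ensemble and one family of detectors, and they leave open what the best design can do. The question is hardest when the cell contains many more active devices than the BS can hear. The weak devices then act as interference, and the designer shapes this interference through the signatures. Gaussian interference is the most harmful kind for a given covariance, so sparse or structured signatures might be expected to do better. The usual converse argument cannot exclude this. It reveals the weak devices to the receiver, and the resulting bound grows without limit with the transmit power.

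This paper shows that under power-law path-loss there is no such gain to first order, and it finds the optimal pilot length in closed form.

### A. Related Work

The cost of identifying active users over a Gaussian channel without fading is found in [2]. For the per-user error criterion of [3], bounds under quasi-static fading are given in [4] for one antenna and in [5] for several. These bounds do not coincide in general. When the number of antennas grows, covariance-based detection supports a number of devices nearly quadratic in the pilot length [6]. For Gaussian matrices of fixed aspect ratio, [7] determines the optimal estimation error for i.i.d. scalar signals, and [8] gives a rigorous analysis of multiple-antenna AMP. The last two results place no limit on other signatures.

The closest work is that of Zhang and Haenggi [9]. They study successive cancellation in a Poisson field of transmitters, assuming that a packet is decoded when its signal-to-interference ratio exceeds a threshold. The constant $\eta/2-1$ appears there as a bound on the aggregate throughput in the low-rate limit. Joint decoding in spatial networks is analyzed in [10], with the transmitters restricted to Gaussian point-to-point codes. Saturation of capacity with power is proved in [11] for noncoherent networks with infinitely many interfering cells. To our knowledge, no earlier result gives the exact limit over arbitrary signatures.

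The detector used here follows the successive thresholding idea of [12], [13]. The converse builds on the monotonicity of entropy due to Artstein, Ball, Barthe and Naor [14], and on its later proofs [15], [16]. Entropy power inequalities for two dependent summands appear in [17]. We also use the Wasserstein continuity argument of [18] and Maurey's sampling argument [19].

### B. Main Contributions

The main contribution is a converse that holds for every signature matrix and matches the Gaussian design at every normalized transmit power. Its key ingredient is an extension of entropy monotonicity to summands whose total correlation is small compared with the dimension. This extension lets the set of detected devices depend on the received signal in an arbitrary way.

The paper further shows that: (i) the limit is reached in polynomial time, although the channel gains have infinite variance; (ii) the number of detections has the sharp ceiling $(\eta/2-1)M/B$ per symbol; and (iii) knowledge of the large-scale fading changes only the cost $B$ of an identity.

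### C. Paper Organization and Notations

Section II gives the model, and Section III states the main theorem. Sections IV and V establish achievability and the converse. Section VI concludes. The propositions are proved in the Appendix.

Logarithms are natural, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Entropy, differential entropy and relative entropy are written $H$, $h$ and $\mathrm{KL}$. The *total correlation* of several random variables is the relative entropy of their joint law with respect to the product of their marginals. "With high probability" means with probability tending to one.

## II. System Model

We use the uplink model of [1], normalized to unit noise variance. Over $L$ pilot symbols the BS receives

$$\mathbf Y=\sum_{n=1}^N\mathbf s_n\mathbf x_n+\mathbf W=\mathbf S\mathbf X+\mathbf W,\qquad \mathbf x_n=a_ng_n\mathbf h_n\in\mathbb C^{1\times M}.\tag{1}$$

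The entries of $\mathbf W$ and $\mathbf h_n$ are i.i.d. $\mathcal{CN}(0,1)$, and $a_n$ is Bernoulli with mean $\lambda\le1/2$. Device $n$ is uniformly located in a disc of radius $R$, at distance $r_n$ from the BS at the center. Its large-scale fading is

$$g_n^2=\gamma\,\zeta_n\,(r_n/R)^{-\eta}.\tag{2}$$

Here $\gamma$ is the signal-to-noise ratio at the cell edge. The shadowing variables $\zeta_n>0$ are i.i.d. with $\mathbb E\zeta^{2/\eta}<\infty$, which includes the log-normal case. All these variables are independent. Put

$$\delta=2/\eta,\qquad \kappa=\eta/2-1 .$$

A *design* consists of a signature matrix and a detector.

- The matrix $\mathbf S$ is arbitrary subject to $\|\mathbf s_n\|\le1$. It may be random, but it is independent of the locations, channels, activities and noise.
- The detector outputs a list $\mathcal L$ of at most $L$ devices. It sees $(\mathbf Y,\mathbf S)$ and, when the large-scale fading is known, also $g_1,\dots,g_N$.

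Slotted, sparse, algebraic and unequal-power signatures are all allowed. Define

$$B=\begin{cases}\log(N/L),&\text{large-scale fading unknown},\\ \log(1/\lambda),&\text{large-scale fading known},\end{cases}\qquad K_0=\frac LB.\tag{3}$$

We fix $M$, $\eta$ and the law of $\zeta$, and let $L\to\infty$. The parameters $N,\lambda,\gamma$ may depend on $L$ in any way such that

$$B\to\infty,\quad K_0\to\infty,\quad \frac{\gamma}{B}\to0,\quad \frac{\lambda N}{K_0}\Big(\frac{\gamma}{B}\Big)^{\delta}\,\mathbb E\big[(\zeta\|\mathbf h\|^2)^{\delta}\big]\to\rho\in(0,\infty).\tag{4}$$

The third condition says that the cell is wide, in the sense that a device at the edge is too weak to be identified. The constant $\rho$ is set by the transmit power. We call $e_n=\|\mathbf x_n\|^2/B$ the *strength* of device $n$.

**Proposition 1.** *Let $\mu$ be the rotation-invariant measure on $\mathbb C^M\setminus\{\mathbf 0\}$ with $\mu(\|\boldsymbol\xi\|^2>q)=\rho q^{-\delta}$. On the same set, let $\mu_L=(N/K_0)\Pr(\mathbf x_n/\sqrt B\in\cdot)$. Then $d\mu_L/d\mu\le1+o(1)$ everywhere, and $d\mu_L/d\mu\to1$ uniformly outside every neighborhood of the origin.*

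*Proof:* See Appendix A.

Thus about $\rho q^{-\delta}K_0$ devices have strength above $q$. The devices of strength at most $q$ have mean total energy $(1+o(1))MLP(q)$, where

$$P(q)=\frac1M\int_{\|\boldsymbol\xi\|^2\le q}\|\boldsymbol\xi\|^2\,d\mu=\frac{\rho\,q^{1-\delta}}{\kappa M}.\tag{5}$$

Performance is measured by the normalized number of detections

$$D_L(q)=\frac1{K_0}\,\mathbb E\,\big|\{n\in\mathcal L:\ e_n>q\}\big|.\tag{6}$$

A sequence of designs *covers* level $q$ if $D_L(q)\to\rho q^{-\delta}$. Equivalently, the probability of missed detection, averaged over the devices of strength above $q$, tends to zero.

## III. Minimum Pilot Length

The function $(1+P(q))/q$ decreases strictly from infinity to zero. Hence there is a unique $q^\star$ with

$$q^\star=1+P(q^\star).\tag{7}$$

**Theorem 1.** *Assume (4), with the large-scale fading either known or unknown.*

*(i) For every $q>q^\star$, Gaussian signatures and a detector with running time polynomial in $N$ and $L$ cover level $q$. The expected number of false alarms is $o(K_0)$.*

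*(ii) No sequence of designs covers a level $q<q^\star$.*

*(iii) Every sequence of designs satisfies, for every $q>0$,*

$$\limsup_{L\to\infty}D_L(q)\le\Big(\frac\eta2-1\Big)M.\tag{8}$$

To read (i) and (ii) as a pilot length, let $K=\rho(q^\star)^{-\delta}K_0$ be the number of devices above level $q^\star$. Let $K_1=\rho K_0$ be the number above level one, which is the solution of (7) without interference. Dividing (7) by $q^\star$ gives

$$L=\frac{KB}{(\eta/2-1)\,M\,\big[1-(K/K_1)^{\eta/2}\big]}.\tag{9}$$

As $\rho\to\infty$ we have $q^\star\to\infty$, so $K/K_0\to(\eta/2-1)M$. The ceiling (8) is therefore sharp. It does not depend on the transmit power or the shadowing. It also applies to designs that give up on strong devices in order to detect weaker ones. For the exponent $\eta=3.76$ used in [1], the ceiling is $0.88$ nats of identity per symbol per antenna.

The theorem also gives the value of knowing the large-scale fading. When both choices of $B$ tend to infinity and are $o(L)$, the ratio of the two ceilings on the number of devices is

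$$\frac{\log(N/L)}{\log(1/\lambda)}=1+\frac{\log(\lambda N/L)}{\log(1/\lambda)}.$$

This ratio tends to one when the number of active devices is comparable to $L$, which agrees with the observation in [1]. In a heavily overloaded cell it can be arbitrarily large.

## IV. User Activity Detection: Achievability

Draw vectors with i.i.d. $\mathcal{CN}(0,1/L)$ entries and divide them by $1+\epsilon_L$, where $\epsilon_L=((B+\log L)/L)^{1/3}$. Replace by zero any vector whose norm still exceeds one. These are the signatures.

Fix $q>q^\star$. Since $(1+P(v))/v$ is decreasing and is less than one at $v=q$, there are $\omega,\epsilon\in(0,1)$ with

$$\frac{1+P(v)+\epsilon v}{1-\epsilon}\le\omega^4v\qquad\text{for all }v\ge q.\tag{10}$$

Let $\chi$ equal $0$ on $[0,\omega]$ and $1$ on $[1,\infty)$, and be linear in between. For an integer $T$, define the thresholds and the row-wise denoisers

$$q_t=q\,\omega^{t-T},\qquad \varphi_t(\mathbf x)=\mathbf x\,\chi\!\Big(\frac{\|\mathbf x\|^2}{q_{t+1}B}\Big).$$

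**Algorithm 1.**

1. If the large-scale fading is known, ignore the devices with $g_n<1$.
2. Use the first $L_1=\lfloor\epsilon L\rfloor$ symbols, scaled by $\sqrt{L/L_1}$. On each antenna run $\lceil\log^2L\rceil$ iterations of CoSaMP [20] with sparsity $\ell=\lfloor\epsilon_1K_0\rfloor$. Call the result $\mathbf X^0$.
3. Let $\bar{\mathbf Y},\bar{\mathbf S}$ be the other $L_2=L-L_1$ rows of $\mathbf Y,\mathbf S$, scaled by $\sqrt{L/L_2}$. For $t=0,\dots,T$ compute
$$\tilde{\mathbf X}^t=\mathbf X^t+\bar{\mathbf S}^*(\bar{\mathbf Y}-\bar{\mathbf S}\mathbf X^t),\qquad \mathbf X^{t+1}=\mathbf X^0+\varphi_t(\tilde{\mathbf X}^t-\mathbf X^0).$$
4. List the devices with $\|\tilde{\mathbf x}_n^T\|^2>\omega qB$, keeping at most $C_0K_0$ of them.

Step 2 reduces the heavy-tailed signal to one of energy $O(L)$. Step 3 has the form of the AMP iteration in [1]. It needs no Onsager correction, because only $O(K_0)=o(L)$ rows survive the denoiser.

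**Proposition 2.** *There are constants $\epsilon_1,T,C_0$, independent of $L$, for which Algorithm 1 covers level $q$ with $o(K_0)$ expected false alarms.*

*Proof:* See Appendix B.

This proves Theorem 1(i).

## V. User Activity Detection: Converse

The converse compares two descriptions of one operation: deleting each device with probability $1-\theta$. By Proposition 1, this has the same effect in distribution as multiplying all powers by $\theta^{\eta/2}$. By entropy monotonicity, the undetected devices alone already account for a factor $\theta$. Only the remaining factor $\theta^{\eta/2-1}$ is available to account for the deleted identities.

### A. Monotonicity of Entropy Under Weak Dependence

The undetected devices are selected using $\mathbf Y$, so their signals are dependent and the inequality of [14] does not apply. For a random vector $\mathbf Z\in\mathbb C^d$ with finite second moment, write

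$$\mathcal I(\mathbf Z,s)=I(\mathbf Z;\mathbf Z+\sqrt s\,\mathbf W'),$$

where $\mathbf W'$ is an independent standard complex Gaussian vector.

**Proposition 3.** *Let $\mathbf Z_1,\dots,\mathbf Z_m\in\mathbb C^d$, $m\ge2$, have finite second moments and total correlation $\Delta$. Put $\mathbf Z=\sum_i\mathbf Z_i$ and $\theta=1-1/m$. For every $s_1>1$,*

$$\mathcal I(\mathbf Z,1)\ge\frac1m\sum_{j=1}^m\big[\mathcal I(\mathbf Z-\mathbf Z_j,\theta)-\mathcal I(\mathbf Z-\mathbf Z_j,\theta s_1)\big]-6s_1\sqrt{d\Delta}.\tag{11}$$

*Proof:* See Appendix C.

For $\Delta=0$ and $s_1\to\infty$, this is the known inequality for Gaussian-smoothed summands. The point of (11) is that dependence of $o(d)$ nats causes an error of only $o(d)$.

### B. A Bound for Every Design

**Proposition 4.** *Let $m\ge2$, $\theta=1-1/m$, $0<u\le q$, and $\beta=\theta^{-1/\delta}q$. Every sequence of designs satisfies*

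$$\limsup_{L\to\infty}\big[(1-\theta)D_L(u)+\theta D_L(q)-D_L(\beta)\big]\le\kappa M\,\frac{P(\beta)}{1+P(\beta)}\,\log\frac1\theta.\tag{12}$$

*Proof:* See Appendix D.

*Proof of Theorem 1(ii).* If level $q$ is covered, then so is level $\beta$. With $u=q$, the left side of (12) equals $(1-\theta)\rho q^{-\delta}$. Divide by $1-\theta$ and let $m\to\infty$. By (5),

$$\rho q^{-\delta}\le\frac{\kappa MP(q)}{1+P(q)}=\frac{\rho q^{1-\delta}}{1+P(q)}.$$

Hence $1+P(q)\le q$, that is, $q\ge q^\star$. ∎

*Proof of Theorem 1(iii).* Since $D_L(\beta)\le\rho\beta^{-\delta}+o(1)$, inequality (12) gives

$$(1-\theta)\limsup_{L\to\infty} D_L(u)\le\kappa M\log(1/\theta)+\rho\beta^{-\delta}.$$

Let $q\to\infty$, divide by $1-\theta$, and let $m\to\infty$. ∎

## VI. Conclusion

In a wide cell, the Gaussian signatures proposed in [1] are optimal to first order among all location-independent designs, and an efficient detector reaches the minimum pilot length (9). The path-loss exponent and the number of antennas alone fix the largest rate at which identities can be acquired.

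The results are asymptotic, with $M$ and $\rho$ fixed as $L\to\infty$. They do not cover power control based on a device's own channel. One question inside the model also remains open. At finite $\rho$, a design that may miss strong devices is bounded here by (8) and (12), and we have not determined whether its total number of detections can exceed the value $K$ in (9).

## Appendix

We use the I-MMSE relation [21] in the form

$$\partial_s\,\mathcal I(\mathbf Z,s)=-s^{-2}\,\mathrm{mmse}(\mathbf Z\mid\mathbf Z+\sqrt s\,\mathbf W').\tag{13}$$

It implies that $\mathcal I(\mathbf Z,s)\le\mathbb E\|\mathbf Z\|^2/s$, and that $\mathcal I(\mathbf Z,s)+d\log s$ is nondecreasing in $s$.

### A. Proof of Proposition 1

Let $\psi=\zeta\|\mathbf h\|^2$. Since $(r_n/R)^2$ is uniform on $[0,1]$,

$$\Pr(e_n>q)=\lambda\,\mathbb E\min\big\{1,(\psi\gamma/(Bq))^\delta\big\}.$$

The density of $e_n$ at $q>0$ is therefore

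$$\lambda\,\delta q^{-\delta-1}(\gamma/B)^\delta\,\mathbb E\big[\psi^\delta\,\mathbf 1\{\psi<qB/\gamma\}\big].$$

The last expectation is increasing in $q$, is at most $\mathbb E\psi^\delta$, and tends to $\mathbb E\psi^\delta$ because $\gamma/B\to0$. The direction of $\mathbf x_n$ is uniform and independent of its norm. The claim follows from (4). ∎

### B. Proof of Proposition 2

*1) Preliminaries.* As in Appendix A, the density of $g_n^2$ at $z$ is at most $\delta z^{-\delta-1}\gamma^\delta\mathbb E\zeta^\delta$. When the large-scale fading is known, the ignored devices therefore have mean total energy $O(K_0B^\delta)=o(L)$. In particular, only $o_P(K_0)$ of them have strength above $q$. The mean number of retained devices is $O(K_0B^\delta/\lambda)=o(Le^B)$.

In both cases we may thus restrict $\mathbf S$ and $\mathbf X$ to at most $Le^B$ devices. A signature is set to zero with probability at most $e^{-L\epsilon_L^2}$, so with high probability this happens to no retained device. Multiply $\mathbf Y$ and $\mathbf S$ by $1+\epsilon_L$ before running the algorithm. We obtain model (1) with exactly Gaussian signatures, plus a perturbation of norm $o_P(\sqrt L)$.

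For fixed $v>0$, Proposition 1 and Chebyshev's inequality give, in probability,

$$\frac{|\{n:e_n>v\}|}{K_0}\to\rho v^{-\delta},\qquad \frac1L\sum_{n:\,e_n\le v}\mathbf x_n^*\mathbf x_n\to P(v)\mathbf I.\tag{14}$$

Both variances are $O(1/K_0)$. Also $\|\mathbf X\|\le L^{O(1)}$ with high probability.

*2) The initial estimate.* We use the following result of [20]. Suppose that $\boldsymbol\Phi$ has restricted isometry constant at most $0.1$ at order $4\ell$, and that $\mathbf c$ is $\ell$-sparse. Then $k$ iterations of CoSaMP on $\boldsymbol\Phi\mathbf c+\mathbf e$ return an $\ell$-sparse vector within distance $2^{-k}\|\mathbf c\|+20\|\mathbf e\|$ of $\mathbf c$.

Since $\ell\log(eLe^B/\ell)\le(\epsilon_1+o(1))L$, the usual covering argument [22, Ch. 9] gives this isometry property with high probability for a small constant $\epsilon_1\le\epsilon/M$. Choose $v$ with $\rho v^{-\delta}<\epsilon_1$, and count the devices of strength at most $v$ as part of $\mathbf e$. By (14), there is a constant $C_1$ such that $\mathbf X'=\mathbf X-\mathbf X^0$ satisfies $\|\mathbf X'\|^2\le C_1L$ with high probability. Moreover, $\mathbf X'$ and $\mathbf X$ differ in at most $\epsilon K_0$ rows.

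Choose $T$ so that $(1+C_1)/(1-\epsilon)\le\omega^4q_0$. From now on, condition on $\mathbf X$, the gains and the first $L_1$ Gaussian rows and noise rows. The matrix $\bar{\mathbf S}$ still has i.i.d. $\mathcal{CN}(0,1/L_2)$ entries, and the scaled noise $\bar{\mathbf W}$ has variance $L/L_2$.

*3) Reference iterates.* Define the deterministic matrices $\mathbf F^0=\mathbf X'$ and $\mathbf F^{t+1}=\mathbf X'-\varphi_t(\mathbf X')$. For $t\ge1$, row $\mathbf f_n^t$ is $\mathbf x'_n$ times a number in $[0,1]$, and it vanishes if $\|\mathbf x'_n\|^2\ge q_tB$. Hence

$$(\mathbf F^t)^*\mathbf F^t\preceq L\big(P(q_t)+\epsilon q_t+o(1)\big)\mathbf I .$$

By (10) and the choice of $T$, for $0\le t\le T$,

$$\big(L\mathbf I+(\mathbf F^t)^*\mathbf F^t\big)/L_2\preceq(\omega^4+o(1))\,q_t\,\mathbf I.\tag{15}$$

We show by induction that $\mathbf E^t=\mathbf X^t-(\mathbf X-\mathbf F^t)$ has $O(K_0)$ nonzero rows with high probability, and norm $o_P(\sqrt L)$. This holds for $\mathbf E^0=\mathbf 0$.

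*4) One iteration.* Call a matrix *negligible* if the largest norm of any $\lceil K_0\rceil$ of its rows, taken together, is $o_P(\sqrt L)$. There are $e^{O(L)}$ sets of $\lceil K_0\rceil$ columns. By Gaussian concentration and a union bound, all the corresponding submatrices of $\bar{\mathbf S}$ have operator norm $O(1)$ with high probability. Therefore $(\mathbf I-\bar{\mathbf S}^*\bar{\mathbf S})\mathbf E^t$ is negligible, and so is $\bar{\mathbf S}^*$ applied to the perturbation. Up to these two terms,

$$\tilde{\mathbf x}_n^t=\mathbf x_n+(\|\bar{\mathbf s}_n\|^2-1)\mathbf f_n^t+\mathbf v_n,\qquad \mathbf v_n=\bar{\mathbf s}_n^*\Big(\sum_{k\ne n}\bar{\mathbf s}_k\mathbf f_k^t+\bar{\mathbf W}\Big).$$

The middle term is negligible, because $\max_n\big|\|\bar{\mathbf s}_n\|^2-1\big|=o_P(1)$ and $\|\mathbf F^t\|^2=O(L)$. Given $\bar{\mathbf s}_n$ with $\|\bar{\mathbf s}_n\|^2\le1+o(1)$, the vector $\mathbf v_n$ is centered Gaussian with covariance bounded as in (15).

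Put $\tau=\sqrt{q_tB}$ and $w=(\omega-\omega^{3/2})/2$. The deterministic set

$$\mathcal J=\{n:\max(\|\mathbf x_n\|,\|\mathbf x_n'\|)>w\tau\}$$

has size $O(K_0)$, so $\sum_{n\in\mathcal J}\|\mathbf v_n\|^2=O_P(K_0)=o_P(L)$. On the event that the column norms are as above, the rows with $\|\mathbf v_n\|^2>\omega^3\tau^2$ have expected total energy at most

$$Le^B\,B^{O(1)}e^{-(1/\omega-o(1))B}=o(L).$$

Moving both groups of rows into the negligible part gives

$$\tilde{\mathbf X}^t=\mathbf X+\mathbf V+\boldsymbol\Xi.\tag{16}$$

Here $\boldsymbol\Xi$ is negligible, $\mathbf V$ vanishes on $\mathcal J$, and every row of $\mathbf V$ has norm at most $\omega^{3/2}\tau$. The set $\mathcal J'$ of rows of $\boldsymbol\Xi$ with norm above $w\tau$ has size $o_P(K_0)$.

The denoiser $\varphi_t$ vanishes on the ball of radius $\omega\tau=(\omega^{3/2}+2w)\tau$. Hence $\varphi_t(\mathbf X'+\mathbf V)=\varphi_t(\mathbf X')$, and

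$$\mathbf E^{t+1}=\varphi_t(\mathbf X'+\mathbf V+\boldsymbol\Xi)-\varphi_t(\mathbf X'+\mathbf V)$$

is supported on $\mathcal J\cup\mathcal J'$. The Lipschitz constant of $\varphi_t$ depends only on $\omega$, so $\|\mathbf E^{t+1}\|=o_P(\sqrt L)$. This completes the induction.

*5) The decision.* Apply (16) at $t=T$, where $\tau^2=qB$, and let $n\notin\mathcal J'$.

- If $e_n>q$, then $\|\tilde{\mathbf x}_n^T\|\ge(1-w)\tau>\sqrt\omega\,\tau$, so device $n$ passes the test.
- If device $n$ is inactive or $n\notin\mathcal J$, then $\|\tilde{\mathbf x}_n^T\|\le\omega\tau$, so it fails the test.

For large $C_0$, the list is therefore not truncated with high probability. The numbers of misses and false alarms are $o_P(K_0)$. The cap $C_0K_0$ gives the bound on expected false alarms. Coverage follows from (14), Fatou's lemma and Proposition 1. ∎

### C. Proof of Proposition 3

Fix $s\ge1$. Let $\mathbf N_1,\dots,\mathbf N_m$ be i.i.d. $\mathcal{CN}(\mathbf 0,(s/m)\mathbf I)$, independent of the $\mathbf Z_i$, and let $\mathbf N$ be their sum. In this appendix $\mathbf Y_i=\mathbf Z_i+\mathbf N_i$ and $\mathbf Y=\sum_i\mathbf Y_i$. Define the scores

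$$\mathbf f=\frac{\mathbb E[\mathbf N\mid\mathbf Y]}{s},\qquad \mathbf f_j=\frac{\mathbb E[\mathbf N-\mathbf N_j\mid\mathbf Y-\mathbf Y_j]}{\theta s},\qquad \tilde{\mathbf f}_j=\frac{\mathbb E[\mathbf N-\mathbf N_j\mid\mathbf Y-\mathbf Y_j,\mathbf Z_j]}{\theta s}.$$

Let $J,J_j,\tilde J_j$ be their mean squared norms, and note that $J\le d$. By (13),

$$\partial_s\,\mathcal I(\mathbf Z,s)=J-\frac ds,\qquad \partial_s\,\mathcal I(\mathbf Z-\mathbf Z_j,\theta s)=\theta J_j-\frac ds.\tag{17}$$

*1) An approximate Efron–Stein inequality.* For $t>0$, let $\mathbf V=\sqrt t\,\mathbf f+\mathbf W'$ with independent standard noise. The Gaussian rate-distortion bound gives

$$I(\mathbf N;\mathbf V)\ge-d\log\Big(1-\frac{\mathbb E\|\mathbb E[\mathbf N|\mathbf V]\|^2}{sd}\Big)\ge\frac{\mathbb E\|\mathbb E[\mathbf N|\mathbf V]\|^2}{s}.$$

Also $I(\mathbf N;\mathbf V)\le I(\mathbf f;\mathbf V)\le tJ$ and $\mathbb E[\mathbf f|\mathbf V]=\mathbb E[\mathbf N|\mathbf V]/s$. Hence $\mathbb E\|\mathbb E[\mathbf f|\mathbf V]\|^2\le tJ$. By the I-MMSE relation and the monotonicity of the MMSE,

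$$I(\mathbf f;\mathbf V)\ge t\,\mathrm{mmse}(\mathbf f\mid\mathbf V)\ge t(1-t)J.$$

For an upper bound, the chain rule gives

$$\begin{aligned}I(\mathbf f;\mathbf V)&=\sum_jI\big(\mathbf Y_j;\mathbf V\mid(\mathbf Y_i)_{i<j}\big)\\&\le\sum_j\Big[I\big(\mathbf Y_j;\mathbf V\mid(\mathbf Y_i)_{i\ne j}\big)+I\big(\mathbf Y_j;(\mathbf Y_i)_{i\ne j}\big)\Big]\\&\le t\sum_j\mathbb E\|\mathbf f-\theta\mathbf f_j\|^2+m\Delta.\end{aligned}$$

The last step uses that $\mathbf f_j$ is a function of $(\mathbf Y_i)_{i\ne j}$. Combine the two bounds and take $t=\sqrt{\Delta/d}$, or $t\to0$ if $\Delta=0$. We obtain

$$J\le\sum_j\mathbb E\|\mathbf f-\theta\mathbf f_j\|^2+(m+1)\sqrt{d\Delta}.\tag{18}$$

*2) The cross terms.* Conditioning also on $\mathbf N_j$ does not change $\tilde{\mathbf f}_j$, and $\mathbf Y$ is then among the conditioning variables. The vector $\mathbf N-\mathbf N_j-\theta\mathbf N$ is independent of $(\mathbf Z,\mathbf N)$. Together these facts give $\mathbb E[\tilde{\mathbf f}_j|\mathbf Y]=\mathbf f$. Put $b_j=\mathbb E\|\tilde{\mathbf f}_j-\mathbf f_j\|^2=\tilde J_j-J_j$. Then

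$$\mathrm{Re}\,\mathbb E\langle\mathbf f,\mathbf f_j\rangle\ge J-\sqrt{d\,b_j}.$$

Expand the squares in (18) and divide by $m-1=m\theta$. This yields

$$J\le\frac\theta m\sum_jJ_j+\frac2m\sum_j\sqrt{d\,b_j}+3\sqrt{d\Delta}.\tag{19}$$

By (13) and its conditional version, $\partial_sI(\mathbf Z_j;\mathbf Y-\mathbf Y_j)=-\theta b_j$. This mutual information lies in $[0,\Delta]$, so $\int_1^{s_1}b_j\,ds\le2\Delta$. By Cauchy–Schwarz, the last two terms of (19) integrate over $[1,s_1]$ to at most

$$\big(2\sqrt{2s_1}+3s_1\big)\sqrt{d\Delta}\le6s_1\sqrt{d\Delta}.$$

Integrating (17) and using $\mathcal I(\mathbf Z,s_1)\ge0$ gives (11). ∎

### D. Proof of Proposition 4

All estimates below are uniform in the design, so we may condition on $\mathbf S$. Put $d=ML$. Fix $\rho'<\rho$ and let $\mu'=(\rho'/\rho)\mu$. Fix $\alpha\in(0,u)$ so small that $\alpha'=\theta^{-1/\delta}\alpha$ satisfies $P(\alpha')\le1/4$. Call $\{\alpha<\|\boldsymbol\xi\|^2\le\beta\}$ the *window*.

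**1) Reduction to an exact power law.** We mark some devices and reveal the channels of all the others to the BS.

*Unknown large-scale fading.* If $\mathbf x_n/\sqrt B$ lies in the window, mark device $n$ with probability $(d\mu'/d\mu_L)(\mathbf x_n/\sqrt B)$. This is at most one for large $L$, by Proposition 1. Let $\mathbf x_n'$ equal $\mathbf x_n$ if the device is marked and $\mathbf 0$ otherwise. Let $U_n=\mathbf x_n-\mathbf x_n'$.

A marked device has $U_n=\mathbf 0$, an event of probability at least $1/2$. Away from zero, the conditional law of $\mathbf x_n'$ given $U_n$ is therefore at most twice its marginal law.

*Known large-scale fading.* Let $\mathcal C=\{n:1/A\le g_n^2/B\le A\}$. By the calculation of Appendix A, the part of $\mu_L$ that comes from devices in $\mathcal C$ has a density that converges, uniformly on the window, to

$$\frac{\rho}{\mathbb E\|\mathbf h\|^{2\delta}}\int_{1/A}^A(\pi z)^{-M}e^{-\|\boldsymbol\xi\|^2/z}\,\delta z^{-\delta-1}\,dz.$$

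For $A=\infty$ this is the density of $\mu$. For a large fixed $A$, we can thus obtain the same law of $\mathbf x'_n$ as before by marking only devices in $\mathcal C$, with a probability that depends only on $\mathbf x_n$. Let $U_n=(g_n,\mathbf x_n-\mathbf x_n')$.

For $n\in\mathcal C$, the density of $\mathbf x_n/\sqrt B$ given $g_n$ lies between two constant multiples of $\lambda$ on the window. Away from zero, the law of $\mathbf x_n'$ given $U_n$ is therefore at most a constant times its law given $n\in\mathcal C$.

The size of $\mathcal C$ is binomial with mean $\Theta(K_0/\lambda)$. We condition on a set $\mathcal C$ whose size is $1+o(1)$ times this mean. The other sets contribute $o(K_0)$ marked devices in expectation. We now write $N$ for $|\mathcal C|$, and treat the devices outside $\mathcal C$ as private randomness of the detector.

*The reduced model.* Drop the primes on $\mathbf x'_n$, and let $U$ collect all the $U_n$ and any private randomness. Both cases now have the following form.

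- The rows of $\mathbf X$ are i.i.d. Away from zero, $\mathbf x_n/\sqrt B$ has law $c_L(K_0/N)\mu'$ restricted to the window, where $c_L\to1$.
- The probability $p=\Pr(\mathbf x_n\ne\mathbf 0)$ satisfies $Np=\Theta(K_0)$ and $\log(1/p)=(1+o(1))B$.
- The list is a function of $U$ and $\mathbf Y=\mathbf S\mathbf X+\mathbf W$, and $\mathbf W$ is independent of $(\mathbf X,U)$.
- For a constant $C$, we have $I(\mathbf X;U)\le N[p\log C-\log(1-p)]=o(L)$.

Let $D(v,v')$ be $1/K_0$ times the expected number of listed rows with strength in $(v,v']$. We will prove

$$D(\alpha,\beta)-\theta D(\alpha,q)\le\kappa M\frac{P(\beta)}{1+P(\beta)}\log\frac1\theta+3M\sqrt{P(\alpha')}+o(1).\tag{20}$$

The left side is at least $(1-\theta)D(u,q)+D(q,\beta)$. This differs from the bracket in (12) only through unmarked devices, and so by at most $(\rho-\rho')u^{-\delta}+o(1)$. Letting $\rho'\to\rho$ and $\alpha\to0$ in (20) thus proves (12).

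**2) Three estimates.** Let $\Pi$ be the law of $\mathbf X$.

*(a) Splitting.* Fix $k$. Split $\mathbf X=\mathbf X_1+\dots+\mathbf X_k$ into parts with disjoint row supports, by any randomized rule that may depend on $(\mathbf X,\mathbf W,U)$. Then

$$\mathrm{KL}\big(P_{\mathbf X_1,\dots,\mathbf X_k,\mathbf W}\,\big\|\,\Pi^{\otimes k}\otimes P_{\mathbf W}\big)\le-(k-1)N\log(1-p)=o(L).\tag{21}$$

To see this, prescribe $k$ disjoint supports of total size $j$. They can occur only if $\mathbf X$ has their union as its support, which has probability $p^j(1-p)^{N-j}$. Under $\Pi^{\otimes k}$ they have probability $p^j(1-p)^{kN-j}$. Given either event, the nonzero rows and the noise have the same law. So the density ratio is at most $(1-p)^{-(k-1)N}$.

The left side of (21) is the total correlation of $(\mathbf X_1,\dots,\mathbf X_k,\mathbf W)$ plus $\sum_i\mathrm{KL}(P_{\mathbf X_i}\|\Pi)$. Each of these terms is therefore $o(L)$.

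*(b) Perturbations of small energy.* For arbitrarily dependent $\mathbf Z,\mathbf Z'$ and $0<\epsilon\le1/2$,

$$\mathcal I(\mathbf Z+\mathbf Z',s)\le\mathcal I(\mathbf Z,(1-\epsilon)s)+\mathcal I(\mathbf Z',\epsilon s)\le\mathcal I(\mathbf Z,s)+2\epsilon d+\frac{\mathbb E\|\mathbf Z'\|^2}{\epsilon s}.\tag{22}$$

The first step splits the noise in two and lets the receiver see the two noisy terms separately. The second uses the consequences of (13).

*(c) Sparse perturbations.* Let $\mathbf A,\mathbf A'$ be arbitrarily dependent $N\times M$ matrices. Suppose that the rows of $\mathbf A$ have norm $O(\sqrt B)$, and that the expected number $k$ of nonzero rows is $O(K_0)$. For fixed $s$,

$$\mathcal I(\mathbf S(\mathbf A+\mathbf A'),s)\le\mathcal I(\mathbf S\mathbf A',s)+kB+o(L).\tag{23}$$

To prove this, round every real coordinate of $\mathbf A$ to an adjacent integer, independently and without bias. Call the result $\hat{\mathbf A}$. Since $\|\mathbf s_n\|\le1$, we have $\mathbb E\|\mathbf S(\mathbf A-\hat{\mathbf A})\|^2=O(k)=o(L)$. By (22), replacing $\mathbf A$ with $\hat{\mathbf A}$ costs $o(L)$. Conditioning on $\hat{\mathbf A}$ then costs at most

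$$H(\hat{\mathbf A})\le k\log(eN/k)+O(k\log B)\le kB+o(L).$$

The remaining conditional information is at most $\mathcal I(\mathbf S\mathbf A',s)$, because conditioning reduces the output entropy.

**3) Removing the detected devices.** Let $\mathbf X_{\rm d}$ consist of the rows that are listed or have strength above $q$, and let $\mathbf X_{\rm r}=\mathbf X-\mathbf X_{\rm d}$. We claim that

$$\mathcal I(\mathbf S\mathbf X,1)\ge L\,D(\alpha,\beta)+\mathcal I(\mathbf S\mathbf X_{\rm r},1)-o(L).\tag{24}$$

Given $\mathcal L$, apply the Donsker–Varadhan inequality to the number of nonzero rows in $\mathcal L$, with reference law $\Pi$ and multiplier $t=\log(1/p)-\sqrt B$. Since $|\mathcal L|\le L$,

$$I(\mathbf X_{\rm d};\mathcal L)+\mathrm{KL}(P_{\mathbf X_{\rm d}}\|\Pi)\ge tK_0D(\alpha,\beta)-L\log(1+pe^t)=L\,D(\alpha,\beta)-o(L).$$

The relative entropy is $o(L)$ by (21). Given $\mathbf X$, the matrix $\mathbf X_{\rm d}$ is specified by one bit per nonzero row. Hence

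$$I(\mathbf X_{\rm d};U\mid\mathbf Y)\le I(\mathbf X_{\rm d},\mathbf X,\mathbf W;U)\le I(\mathbf X;U)+Np\log2=o(L).$$

As $\mathcal L$ is a function of $(\mathbf Y,U)$, we get $I(\mathbf X_{\rm d};\mathbf Y)\ge L\,D(\alpha,\beta)-o(L)$. By (21), $I(\mathbf X_{\rm d};\mathbf X_{\rm r},\mathbf W)=o(L)$. Therefore

$$h(\mathbf Y)=I(\mathbf X_{\rm d};\mathbf Y)+h(\mathbf S\mathbf X_{\rm r}+\mathbf W\mid\mathbf X_{\rm d})\ge L\,D(\alpha,\beta)+h(\mathbf S\mathbf X_{\rm r}+\mathbf W)-o(L).$$

It remains to replace $\mathbf W$ by noise that is independent of $\mathbf X_{\rm r}$. Put $\Delta_0=I(\mathbf X_{\rm r};\mathbf W)$, which is $o(L)$ by (21). Talagrand's inequality [23] states that the squared quadratic Wasserstein distance from a law to the standard complex Gaussian is at most their relative entropy. Applied conditionally on $\mathbf X_{\rm r}$, it gives a standard Gaussian $\mathbf W'$, independent of $\mathbf X_{\rm r}$, with $\mathbb E\|\mathbf W-\mathbf W'\|^2\le\Delta_0$.

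Write the density of $\mathbf S\mathbf X_{\rm r}+\mathbf W'$ as $\pi^{-d}e^{-\phi(\mathbf y)^2}$ with $\phi\ge0$. The Gibbs variational formula gives

$$\phi(\mathbf y)^2=\min_Q\big\{\mathbb E_{\mathbf Z\sim Q}\|\mathbf y-\mathbf Z\|^2+\mathrm{KL}(Q\|P_{\mathbf S\mathbf X_{\rm r}})\big\}.$$

This is a minimum of functions $\|\mathbf y-\mathbf c\|^2+c'$ with $c'\ge0$, so $\phi$ is 1-Lipschitz. By (23),

$$\mathbb E\,\phi(\mathbf S\mathbf X_{\rm r}+\mathbf W')^2=d+\mathcal I(\mathbf S\mathbf X_{\rm r},1)=O(L).$$

By data processing, the relative entropy between the laws of $\mathbf S\mathbf X_{\rm r}+\mathbf W$ and $\mathbf S\mathbf X_{\rm r}+\mathbf W'$ is at most $\Delta_0$. Thus

$$\begin{aligned}h(\mathbf S\mathbf X_{\rm r}+\mathbf W)&\ge d\log\pi+\mathbb E\,\phi(\mathbf S\mathbf X_{\rm r}+\mathbf W)^2-\Delta_0\\&\ge h(\mathbf S\mathbf X_{\rm r}+\mathbf W')-O\big(\sqrt{L\Delta_0}\big)-\Delta_0.\end{aligned}$$

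This proves (24).

**4) Thinning the undetected devices.** Give each device one of $m$ colors, uniformly and independently of everything else. Let $\mathbf X_{\rm r}^\circ$ be $\mathbf X_{\rm r}$ with the rows of color $m$ set to zero. By (21), the $m$ color classes of $\mathbf X_{\rm r}$ have total correlation $o(L)$, and so do their images under $\mathbf S$. The classes are exchangeable. Proposition 3 therefore gives, for fixed $s_1$,

$$\mathcal I(\mathbf S\mathbf X_{\rm r},1)\ge\mathcal I(\mathbf S\mathbf X_{\rm r}^\circ,\theta)-\mathcal I(\mathbf S\mathbf X_{\rm r}^\circ,\theta s_1)-o(L).$$

The rows selected by the detector may add coherently, so the energy of $\mathbf S\mathbf X_{\rm r}^\circ$ need not be $O(L)$. We bound the second term by sampling instead.

For $s\ge1$, form $\mathbf A$ by keeping each row of $\mathbf X_{\rm r}^\circ$ independently with probability $s^{-1/2}$ and multiplying it by $s^{1/2}$. Given $\mathbf X_{\rm r}^\circ$, the rows of $\mathbf X_{\rm r}^\circ-\mathbf A$ are independent and centered. Hence $\mathbb E\|\mathbf S(\mathbf X_{\rm r}^\circ-\mathbf A)\|^2=O(L\sqrt s)$. The matrix $\mathbf A$ has $O(K_0/\sqrt s)$ nonzero rows on average. By (23),

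$$\mathcal I(\mathbf S\mathbf X_{\rm r}^\circ,s)\le O(L/\sqrt s)+o(L),$$

where the constant in $O(\cdot)$ does not depend on $s$. Since $s_1$ is arbitrary,

$$\mathcal I(\mathbf S\mathbf X_{\rm r},1)\ge\mathcal I(\mathbf S\mathbf X_{\rm r}^\circ,\theta)-o(L).\tag{25}$$

**5) Restoring the detected devices.** Let $\mathbf X^\circ$ consist of all rows of $\mathbf X$ with strength at most $q$ and color other than $m$. The difference $\mathbf X^\circ-\mathbf X_{\rm r}^\circ$ has $\theta K_0D(\alpha,q)$ nonzero rows on average. By (23),

$$\mathcal I(\mathbf S\mathbf X_{\rm r}^\circ,\theta)\ge\mathcal I(\mathbf S\mathbf X^\circ,\theta)-\theta L\,D(\alpha,q)-o(L).\tag{26}$$

**6) Scale invariance.** The matrix $\mathbf X^\circ$ no longer depends on the detector. Its rows are i.i.d., and their normalized law away from zero is $\theta c_L(K_0/N)\mu'$ restricted to strengths in $(\alpha,q]$. Multiplying strengths by $\theta^{-1/\delta}$ maps $\theta\mu'$ to $\mu'$, and maps $(\alpha,q]$ to $(\alpha',\beta]$.

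Hence $\mathbf X^\circ$ has the law of $\theta^{1/(2\delta)}\mathbf X^+$, where $\mathbf X^+$ consists of the rows of $\mathbf X$ with strength above $\alpha'$. The rows of $\mathbf X-\mathbf X^+$ are independent and centered, so $\mathbb E\|\mathbf S(\mathbf X-\mathbf X^+)\|^2\le dP(\alpha')$ for large $L$. Using $\kappa=1/\delta-1$, and then (22) with $\epsilon=\sqrt{P(\alpha')}$, we get

$$\mathcal I(\mathbf S\mathbf X^\circ,\theta)=\mathcal I(\mathbf S\mathbf X^+,\theta^{-\kappa})\ge\mathcal I(\mathbf S\mathbf X,\theta^{-\kappa})-3d\sqrt{P(\alpha')}.\tag{27}$$

Combining (24)–(27) yields

$$L\big[D(\alpha,\beta)-\theta D(\alpha,q)\big]\le\mathcal I(\mathbf S\mathbf X,1)-\mathcal I(\mathbf S\mathbf X,\theta^{-\kappa})+3d\sqrt{P(\alpha')}+o(L).$$

Finally, $\mathbb E\|\mathbf S\mathbf X\|^2\le dP(\beta)$ for large $L$. Linear estimation bounds the MMSE at noise level $s$ by $d\,sP(\beta)/(s+P(\beta))$. By (13),

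$$\mathcal I(\mathbf S\mathbf X,1)-\mathcal I(\mathbf S\mathbf X,\theta^{-\kappa})\le\int_1^{\theta^{-\kappa}}\frac{d\,P(\beta)}{s\,(s+P(\beta))}\,ds\le\kappa d\,\frac{P(\beta)}{1+P(\beta)}\log\frac1\theta.$$

Dividing by $L$ gives (20). ∎
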